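# Maximum principle and a bang-bang criterion for boundary pressure control of the Boussinesq equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a boundary flux control problem for the nonstationary Boussinesq equation in a smooth bounded domain of dimension two or three. The controls are the total pressure on one part of the boundary and the heat flux on the other. They obey pointwise bounds, and the cost is linear. In dimension three the optimal velocity is assumed to lie in a Ladyzhenskaya–Prodi–Serrin class. First, Pontryagin's maximum principle is proved without smallness of the buoyancy and without any hypothesis on the optimal temperature. Then, for bounded data and a sufficiently smooth flux weight, two further necessary conditions are derived: almost everywhere where the pressure lies strictly between its bounds, the gradient of the conjugate velocity and the tangential gradient of the weight both vanish. Hence the optimal pressure is bang-bang if this tangential gradient is nonzero almost everywhere. Nothing is assumed about the zero set of the switching function.

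## 1. Introduction

Optimality conditions for viscous flows have been studied by many authors. In [1] a maximum principle was obtained for nonsmooth boundary controls of the Navier–Stokes equation. In [2] three-dimensional distributed control was treated in the Serrin class $L^8(0,T;L^4)$. In [3] first and second order conditions were derived for plane flows controlled by spatially constant boundary pressures. For the Boussinesq equation see, for example, [4, 5].

In [6] Kim and Alekseev considered control by the total pressure and the heat flux. Their optimality system ([6], Theorem 3) is derived under a smallness condition on the buoyancy ([6], Lemma 5.1). In dimension three, both the optimal velocity and the optimal temperature must also belong to $L^6(0,T;H^1)$. They deduce the bang-bang principle provided the switching functions, which depend on the unknown optimal pair, are nonzero almost everywhere.

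In [7, 8] the stability of unregularized distributed control of plane flows was studied under growth assumptions at the optimal control. In [9] bang-bang minimizers of affine problems were obtained after generic perturbations. In [10–12] bang-bang properties for scalar equations were proved by inserting oscillating perturbations into the second variation. We borrow this strategy, which is related to Goh's conditions for singular extremals [13]. The mechanism that we exploit is known in fluid mechanics: travelling waves of blowing and suction create a Reynolds stress whose sign depends on their direction [14].

In this paper the hypotheses of the theorem of [6] are weakened and its conclusion is strengthened. The main new result is a condition on the cost that forces the optimal pressure to be bang-bang. We know of no earlier criterion of this kind for the nonstationary problem, even without temperature.

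Let $\Omega\subset\mathbb R^N$ ($N=2,3$) be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $n$. Let $\Gamma_1\neq\emptyset$ be open in $\Gamma$, and put $\Gamma_2=\Gamma\setminus\Gamma_1$, $Q=\Omega\times(0,T)$, $\Sigma_i=\Gamma_i\times(0,T)$. The velocity $z$, pressure $\pi$ and temperature $w$ satisfy

$$
\begin{cases}
z_t-\nu\Delta z+(z\cdot\nabla)z+\beta\xi w=-\nabla\pi,\quad \operatorname{div}z=0&\text{in }Q,\\
w_t-k\Delta w+z\cdot\nabla w=0&\text{in }Q,\\
z\times n=0,\quad \pi+\tfrac12|z|^2=v_1,\quad w=0&\text{on }\Sigma_1,\\
z=0,\quad -k\,\partial_nw=v_2&\text{on }\Sigma_2,\\
z(0)=z_0,\quad w(0)=w_0 .
\end{cases}\tag{1.1}
$$

Here $\nu,k,\beta>0$ are arbitrary constants and $\xi\in L^\infty(\Omega)^N$. With $y=(z,w)$ and $v=(v_1,v_2)$, the problem is

$$
J[y,v]=\int_{\Sigma_1}r_1\,z\cdot n+\int_{\Sigma_2}(r_2w+r_3v_2)\to\inf,\tag{1.2}
$$

$$
v\in U_a=\{v:\ \alpha_i\le v_i\le\beta_i\ \text{a.e. on }\Sigma_i,\ i=1,2\}.\tag{1.3}
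$$

The weights $r_i$ and the bounds $\alpha_i\le\beta_i$ are given $L^2$ functions. Since $\partial_nw=-v_2/k$, the cost of [6] is the case $r_2=0$.

Our only hypothesis on an optimal state $(z_*,w_*)$ is that, for some $t_1\in[0,T)$,

$$
z_*\in L^s(t_1,T;L^\sigma(\Omega)),\qquad \frac2s+\frac N\sigma=1,\quad N<\sigma<\infty.\tag{1.4}
$$

For $N=2$ this always holds, with $t_1=0$ and $s=\sigma=4$. For $N=3$ it follows from the velocity hypothesis of [6]. Theorem 2 gives the maximum principle on $(t_1,T)$ under (1.4) alone.

For the bang-bang principle we also assume that

$$
\alpha_i,\beta_i,r_1,r_2\in L^\infty,\qquad r_1\in H^{1/4}(0,T;L^2(\Gamma_1)),\qquad r_1\in C^2(\mathcal O),\tag{1.5}
$$

where $\mathcal O$ is an open subset of $\Gamma_1\times(t_1,T)$. Theorem 3 then shows that, up to a null set,

$$
\{\alpha_1<v_{1*}<\beta_1\}\cap\mathcal O\ \subset\ \{\nabla_\Gamma r_1=0\}.
$$

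We do not remove (1.4) in dimension three, and we prove no corresponding criterion for the heat flux.

To illustrate the result, take the model weight of [6], which is $r_1=I\cdot n$ on an open patch of $\Gamma_1$, with $I$ a constant unit vector. If the Gauss curvature of the patch (its curvature, if $N=2$) does not vanish, then $\nabla_\Gamma r_1=0$ only at the isolated points where $n=\pm I$. Under (1.4) and (1.5), the optimal pressure is therefore bang-bang on the patch for $t>t_1$.

## 2. Preliminaries

We denote the $L^2(\Omega)$ product by $(\cdot,\cdot)$, the $L^m$ norm by $\|\cdot\|_m$ and the $H^1(\Omega)$ norm by $\|\cdot\|$. Plane fields are regarded as fields in $\mathbb R^3$ when $\operatorname{rot}$ or $\times$ is applied. For $X=(x,t)$ put $d(X)=\max(|x|,|t|^{1/2})$, and let $\mathcal C^\gamma$ be the Hölder class for this distance. We use the spaces

$$
\mathcal X=\{\psi\in H^1(\Omega)^N:\psi\times n=0\text{ on }\Gamma\},\qquad \mathcal X_0=\{\psi\in\mathcal X:\psi=0\text{ on }\Gamma_2\},
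$$

$$
V=\{\psi\in\mathcal X_0:\operatorname{div}\psi=0\},\qquad W=\{\varphi\in H^1(\Omega):\varphi=0\text{ on }\Gamma_1\}.
$$

Let $H$ be the closure of $V$ in $L^2$, and put $\mathcal V=V\times W$, $\mathcal H=H\times L^2(\Omega)$. We assume $y_0=(z_0,w_0)\in\mathcal H$. Define

$$
a_1(u,\psi)=(\operatorname{rot}u,\operatorname{rot}\psi),\quad b(u,z,\psi)=(\operatorname{rot}u\times z,\psi),\quad c(z,w,\varphi)=(z\cdot\nabla w,\varphi).
$$

Then $b(u,z,z)=0$ and $c(z,w,w)=0$ for $u,z\in V$, $w\in W$. For $y=(z,w)$, $Y=(g,\eta)$, $P=(p,q)$ in $\mathcal V$ put

$$
\langle Ay,P\rangle=\nu a_1(z,p)+k(\nabla w,\nabla q),\qquad \langle B(y,Y),P\rangle=b(g,z,p)+c(z,\eta,q),
$$

$$
\mathcal Dy=(\beta\xi w,0),\qquad \langle\mathcal Nv,P\rangle=\int_{\Gamma_1}v_1\,p\cdot n+\int_{\Gamma_2}v_2q .
$$

Gaffney's inequality states that $\|u\|\le C(\|u\|_2+\|\operatorname{rot}u\|_2+\|\operatorname{div}u\|_2)$ on $\mathcal X$. Thus $A$ is a nonnegative self-adjoint operator in $\mathcal H$ with form domain $\mathcal V$.

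For $f\in\mathcal V^*$ and $0<\theta<1$, let $[f]_\theta$ be the least constant in $|\langle f,P\rangle|\le[f]_\theta\|P\|_2^{1-\theta}\|P\|^\theta$. The Sobolev and trace inequalities give $[f]_{1/2}\le C\|f\|_{3/2}$ and $[\mathcal Nv]_{1/2}\le C\|v\|_{L^2(\Gamma)}$. By the spectral theorem and duality,

$$
\|(1+A)^\lambda e^{-tA}f\|_2\le Ct^{-\lambda-\theta/2}[f]_\theta\qquad(\lambda\ge0,\ 0<t\le T).\tag{2.1}
$$

On an interval $(t_2,T)$ put $\mathcal Sf(t)=\int_{t_2}^te^{-(t-t')A}f(t')\,dt'$. The Hardy–Littlewood–Sobolev and Hölder inequalities give

$$
\|\mathcal Sf\|_{L^4(\mathcal V)}\le C\|[f]_{1/2}\|_{L^2},\qquad \|\mathcal Sf\|_{L^\infty(\mathcal V)}\le C\|[f]_{1/2}\|_{L^5}.\tag{2.2}
$$

Also $\mathcal S:L^2(\mathcal V^*)\to L^2(\mathcal V)$ is bounded.

**Lemma 2.1.** As a functional of any one of its arguments, $\langle B(y,Y),P\rangle$ is represented by a function in $L^{3/2}(\Omega)$, with norm at most $C$ times the product of the $\mathcal V$ norms of the other two. Moreover $[B(y,Y)]_{N/\sigma}\le C\|z\|_\sigma\|Y\|$ for $N<\sigma<\infty$.

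Proof. Integration by parts gives

$$
\langle B(y,Y),P\rangle=(g,\operatorname{rot}(z\times p))-(\eta,z\cdot\nabla q).
$$

The first assertion follows from this, the definition of $B$, and $H^1\subset L^6$. The second follows from $\|P\|_{2\sigma/(\sigma-2)}\le C\|P\|_2^{1-N/\sigma}\|P\|^{N/\sigma}$. □

**Lemma 2.2.** Let $M(t)$ be a measurable family of linear operators with $[M(t)u]_\theta\le\mu(t)\|u\|$, where $\mu\in L^s(t_2,T)$ and $s=2/(1-\theta)$. Then $1+\mathcal SM$ is an isomorphism of $L^\rho(t_2,T;\mathcal V)$ for $2\le\rho<\infty$. Consequently

$$
u'+Au+Mu=f\in L^2(\mathcal V^*),\qquad u(t_2)=u_2\in\mathcal V,
$$

has a unique solution in $L^2(\mathcal V)$, bounded by the data. It lies in $L^4(\mathcal V)$ if $[f]_{1/2}\in L^2$, and in every $L^\rho(\mathcal V)$, $\rho<\infty$, if $[f]_{1/2}\in L^\infty$.

Proof. By (2.1),

$$
\|\mathcal SMu(t)\|\le C\int_{t_2}^t(t-t')^{1/s-1}\mu(t')\|u(t')\|\,dt'.
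$$

Since $1/s+1/\rho<1$, the Hardy–Littlewood–Sobolev inequality bounds the norm of $\mathcal SM$ on any subinterval by $C$ times the $L^s$ norm of $\mu$ there. Divide $(t_2,T)$ into finitely many intervals where this is less than $1/2$, and solve successively. The last assertions follow from (2.2). □

**Definition 1.** A function $y\in L^\infty(0,T;\mathcal H)\cap L^2(0,T;\mathcal V)$ is a weak solution of (1.1) if

$$
y'+Ay+B(y,y)+\mathcal Dy=-\mathcal Nv,\qquad y(0)=y_0,\tag{2.3}
$$

and, for almost every $t$,

$$
\begin{aligned}
\tfrac12\|z(t)\|_2^2+\int_0^t\Big[\nu a_1(z,z)+(\beta\xi w,z)+\int_{\Gamma_1}v_1z\cdot n\Big]&\le\tfrac12\|z_0\|_2^2,\\
\tfrac12\|w(t)\|_2^2+\int_0^t\Big[k\|\nabla w\|_2^2+\int_{\Gamma_2}v_2w\Big]&\le\tfrac12\|w_0\|_2^2 .
\end{aligned}\tag{2.4}
$$

The sign of $\mathcal Nv$ in (2.3) is the one given by integration by parts in (1.1). The weak form in [6] is printed with the opposite sign.

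## 3. Regularity of the weak solution for the state equation

**Lemma 3.1.** Let the velocity of a weak solution $y$ satisfy (1.4). Then $y\in L^4(t_2,T;\mathcal V)$ for every $t_2>t_1$. If $v$ is bounded, then $y\in L^\infty(t_2,T;\mathcal V)$.

Proof. After decreasing $t_2$ we may assume $y(t_2)\in\mathcal V$. Apply Lemma 2.2 with $M=B(y,\cdot)+\mathcal D$ and $\theta=N/\sigma$. This gives the first assertion. For bounded $v$ it gives $y\in L^{10}(\mathcal V)$. Then $[B(y,y)]_{1/2}\in L^5$, and (2.2) applies. □

The next two lemmas are linear and require no regularity of the interface between $\Gamma_1$ and $\Gamma_2$. In them $I$ is a bounded open interval, and $H^{1/4}$ is defined by the Slobodeckij seminorm.

**Lemma 3.2.** Let $u\in L^\infty(I;\mathcal V)$ satisfy $u'+Au=f+\mathcal Nv$, with $f\in L^\infty(I;L^{3/2})$ and $v$ bounded.

(i) We have $u\in H^{1/4}_{loc}(I;\mathcal V)$, and $u\in C^\lambda_{loc}(I;\mathcal H)$ for all $\lambda<3/4$.

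(ii) If also $f\in H^{1/4}_{loc}(I;L^{3/2})$ and $v\in H^{1/4}_{loc}(I;L^2(\Gamma))$, then $u\in H^1_{loc}(I;\mathcal H)$.

Proof. By (2.1), $(1+A)^\lambda u$ is locally bounded in $\mathcal H$ for $\lambda<3/4$, and $\|u(t+h)-e^{-hA}u(t)\|_2\le Ch^{3/4}$. This gives the Hölder continuity.

Next multiply $u$ by a cutoff in time, absorb the resulting term in $f$, and take the Fourier transform in $t$. Regard $f$ as a function with values in the Hilbert space $H^{1/2}(\Omega)^*\supset L^{3/2}$. Test with $\hat u(\tau)$ and take real and imaginary parts. For large $|\tau|$ the quantity $e^2=|\tau|\|\hat u\|_2^2+\|\hat u\|^2$ satisfies

$$
e^2\le C[\hat f+\mathcal N\hat v]_{1/2}\|\hat u\|_2^{1/2}\|\hat u\|^{1/2}\le C|\tau|^{-1/4}\big(\|\hat f\|_{(H^{1/2})^*}+\|\hat v\|_{L^2(\Gamma)}\big)e .
$$

So $u$ gains $1/4$ of a time derivative in $\mathcal V$ and $3/4$ in $\mathcal H$. Plancherel's theorem completes the proof. □

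**Lemma 3.3.** Let $u\in L^\infty(I;V)$ satisfy

$$
\frac d{dt}(u,\psi)+\nu a_1(u,\psi)=\ell(\psi):=(f,\psi)+\int_{\Gamma_1}v\,\psi\cdot n\qquad(\psi\in V),
$$

with $f\in L^\infty(I;L^{3/2})$ and $v$ bounded. Suppose $f,\nabla u\in L^\infty_tL^a_x$ near a point $X_0=(x_0,t_0)\in\Gamma_1\times I$, where $3/2\le a<\infty$.

(i) If $a\le m<\infty$ and $1/a-1/m<1/N$, then $u\in L^\infty_tW^{1,m}_x$ near $X_0$. The same holds for solutions $u\in L^\infty(I;W)$ of $u_t-k\Delta u=f$.

(ii) If $a=m\ge2(N+2)$, $v=0$ near $X_0$ and $u\in H^1(I;H)$, then $u\in H^1_tL^m_x\cap L^2_tW^{2,m}_x$ and $\nabla u\in\mathcal C^{1/2}$ near $X_0$.

Proof. Let $\Lambda$ be the operator of the form $\nu a_1(u,\psi)+\nu(\operatorname{div}u,\operatorname{div}\psi)$ on $\mathcal X$. It is $-\nu\Delta$ with Dirichlet conditions for the tangential components and a Robin condition for the normal one. By the theory of parabolic systems [15, 16], in each $L^m$, $1<m<\infty$, it has domain in $W^{2,m}$, an analytic semigroup and maximal $L^m$ regularity. In particular

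$$
\|e^{-t\Lambda}\|_{L^a\to W^{1,m}}\le Ct^{-\frac12-\frac N2(\frac1a-\frac1m)}.\tag{3.1}
$$

We reduce the equation to one for $\Lambda$ by absorbing a harmonic pressure into the velocity, an idea used in [17].

Take a smooth $\chi(x)$ with small support, equal to $1$ on a ball $D$ about $x_0$, with $\operatorname{supp}\chi\cap\Gamma\subset\Gamma_1$. Let $\mathcal B:L^2(\Omega)\to\mathcal X_0$ be a bounded right inverse of the divergence. It is obtained from Bogovskii's operator [18] and one fixed field with nonzero flux through $\Gamma_1$. For $\psi\in\mathcal X$ supported in $D$, solve $\Delta\zeta=\operatorname{div}\psi$ in $H^1_0(\Omega)$ and put

$$
\Pi_0\psi=\psi-\nabla(\chi\zeta),\qquad \Pi_1\psi=\mathcal B[\Delta,\chi]\zeta .
$$

Then $\Pi_0\psi+\Pi_1\psi\in V$. The operator $\Pi_0$ is bounded for all $L^m$ and $W^{1,m}$ norms, $1<m<\infty$. Moreover $(u,\Pi_0\psi)=(u,\psi)$ and $a_1(u,\Pi_0\psi)=a_1(u,\psi)$.

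For $l\in\mathcal X_0^*$ define $h_l\in H^1_0(\Omega)$ by $(\nabla h_l,\nabla\zeta')=l(\mathcal B[\Delta,\chi]\zeta')$ for all $\zeta'\in H^1_0$. Then $l(\Pi_1\psi)=(\nabla h_l,\psi)$. The function $h_l$ is harmonic in $D\cap\Omega$ and vanishes on $\Gamma$. Hence, on smaller balls, each of its derivatives is bounded by $C\|l\|_{\mathcal X_0^*}$.

Put $\tilde u=u+\nabla h_{(u,\cdot)}$. In $D$ this field is solenoidal, is normal to $\Gamma$, and has the same rotation as $u$. Testing with $\Pi_0\psi+\Pi_1\psi$ gives

$$
\frac d{dt}(\tilde u,\psi)+\langle\Lambda\tilde u,\psi\rangle=\ell(\Pi_0\psi)+(\nabla h_{\ell-\nu a_1(u,\cdot)},\psi).
$$

Let $\vartheta(x,t)$ be a cutoff near $X_0$, supported in $D\times I$, with $\partial_n\vartheta=0$ on $\Gamma$. Its commutator with $\Lambda$ has no boundary term. Therefore

$$
(\vartheta\tilde u)'+\Lambda(\vartheta\tilde u)=f_1+\ell_1,\qquad f_1\in L^\infty_tL^a_x,\quad \ell_1(\psi)=\int_{\Gamma_1}v\,\Pi_0(\vartheta\psi)\cdot n .
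$$

With $m'=m/(m-1)$, the trace inequality gives $|\ell_1(\psi)|\le C\|\psi\|_{m'}^{1/m}\|\psi\|_{W^{1,m'}}^{1/m'}$. By duality and (3.1), $\|e^{-t\Lambda}\ell_1\|_{W^{1,m}}\le Ct^{-1+1/(2m)}$. This bound and (3.1) are integrable in $t$, so Duhamel's formula proves (i). In the scalar case apply the Dirichlet heat semigroup directly to $\vartheta u$.

In case (ii) we may take $\ell_1=0$. Maximal regularity gives $\vartheta\tilde u\in W^{2,1}_m$, hence $\nabla(\vartheta\tilde u)\in\mathcal C^{1/2}$. Finally $\nabla h_{(u,\cdot)}\in H^1_tC^2_x$ near $X_0$, because $u\in H^1(I;H)$. □

## 4. Existence of the optimal pair

**Definition 2.** A pair $(y,v)$ is admissible if $v\in U_a$ and $y$ is a weak solution for $v$. It is optimal if it minimizes $J$ among admissible pairs.

The following result is essentially Theorem 2 of [6]. We recall the argument.

**Theorem 1.** An optimal pair exists.

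Proof. By (2.4) and Gronwall's inequality, admissible states are bounded in $L^\infty(\mathcal H)\cap L^2(\mathcal V)$. By (2.3), their derivatives are bounded in $L^{4/3}(\mathcal V^*)$. So every sequence of admissible pairs has a subsequence along which the controls converge weakly, and the states converge weakly in $L^2(\mathcal V)$ and strongly in $L^2(\mathcal H)$. The traces of the states then converge strongly in $L^2(\Gamma\times(0,T))$. We can thus pass to the limit in (2.3), (2.4) and $J$. Applied to Galerkin approximations, the same argument produces an admissible pair. Applied to a minimizing sequence, it produces an optimal one. □

## 5. Optimal condition

From now on $(y_*,v_*)$ is an optimal pair satisfying (1.4). Put $LY=B(y_*,Y)+B(Y,y_*)+\mathcal DY$. The conjugate system for $P=(p,q)$ is

$$
-P'+AP+L^*P=\mathcal N(r_1,r_2),\qquad P(T)=0,\tag{5.1}
$$

where

$$
L^*P=(F,\,-z_*\cdot\nabla q+\beta\xi\cdot p),\qquad F=\operatorname{rot}(z_*\times p)+p\times\operatorname{rot}z_*+q\nabla w_* .\tag{5.2}
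$$

**Lemma 5.1.** System (5.1) has a unique solution belonging to $L^4(t_2,T;\mathcal V)$ for all $t_2>t_1$. It satisfies $P\in L^\infty(t_1,T;\mathcal H)\cap L^2(t_1,T;\mathcal V)$.

Proof. By Lemma 2.1, $[L^*P]_{1/2}\le C(1+\|y_*\|)\|P\|$, and likewise for $L$. The first assertion follows from Lemmas 3.1 and 2.2 with time reversed.

To reach $t_1$ we estimate $q$ in $L^3$. For $R>0$ put

$$
\varphi=\min(|q|,R)\,q,\qquad u=\min(|q|,R)^{1/2}q,\qquad \Theta(t)=\int_\Omega\int_0^{q}\min(|\lambda|,R)\lambda\,d\lambda\,dx .
$$

Uniformly in $R$, the quantity $\Theta$ is comparable to $\|u\|_2^2$, and $\nabla q\cdot\nabla\varphi$ is comparable to $|\nabla u|^2$. Also $|\varphi|\le|u|^{4/3}$.

Test the equation for $q$ with $\varphi$. The transport term vanishes. Since $H^{3/4}(\Omega)$ embeds in $L^{8/3}(\Omega)$ and has traces in $L^{8/3}(\Gamma)$, we get

$$
-\Theta'+C^{-1}\|u\|^2\le C\big(\|r_2\|_{L^2(\Gamma_2)}+\|p\|_2\big)\|u\|\,\|u\|_2^{1/3}.
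$$

Thus $-\Theta'\le C(\|r_2\|_{L^2(\Gamma_2)}^2+\|p\|_2^2)\Theta^{1/3}$. Integrating and letting $R\to\infty$ gives

$$
\sup_{[t,T]}\|q\|_3^2\le C+C\int_t^T\|p\|_2^2 .\tag{5.3}
$$

Next, $(F,p)=b(p,z_*,p)+c(p,w_*,q)$. By Lemma 2.1 and Young's inequality,

$$
-\frac d{dt}\|p\|_2^2+C^{-1}\|p\|^2\le C(1+\|z_*\|_\sigma^s)\|p\|_2^2+C\|w_*\|^2\|q\|_3^2+C\|r_1\|^2_{L^2(\Gamma_1)}.
$$

Integrate over $(t,T)$, and use (5.3) together with $w_*\in L^2(0,T;W)$. Gronwall's inequality gives the bounds for $p$. The energy estimate then gives those for $q$. □

**Lemma 5.2.** Let $t_2>t_1$, and let $h=(h_1,h_2)\in L^2(\Sigma_1)\times L^2(\Sigma_2)$ vanish for $t<t_2$. Let

$$
Y'+AY+LY=-\mathcal Nh,\qquad Y(t_2)=0 .\tag{5.4}
$$

For small $|\lambda|$ there is a weak solution $y_\lambda$ for the control $v_*+\lambda h$ such that

$$
\begin{aligned}
J[y_\lambda,v_*+\lambda h]-J[y_*,v_*]={}&-\lambda\Big(\int_{\Sigma_1}h_1\,p\cdot n+\int_{\Sigma_2}h_2(q-r_3)\Big)\\
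&-\lambda^2\int_{t_2}^T\langle B(Y,Y),P\rangle\,dt+O(|\lambda|^3).
\end{aligned}\tag{5.5}
$$

Proof. In $L^4(t_2,T;\mathcal V)$ consider the equation

$$
(1+\mathcal SL)u+\mathcal SB(u,u)=-\lambda\mathcal S\mathcal Nh .
$$

Its linear part is invertible by Lemma 2.2, and its quadratic part is bounded by (2.2). The inverse function theorem gives a solution $u=\lambda Y+O(\lambda^2)$.

Extend $u$ by zero and put $y_\lambda=y_*+u$. This solves (2.3). On every $(t,T)$ with $t>t_1$ it lies in $L^4(\mathcal V)\cap H^1(\mathcal V^*)$, so the energy equalities hold there. As $y_\lambda=y_*$ up to $t_2$, (2.4) follows. Finally, (5.1) and integration by parts give

$$
\int_{t_2}^T\langle\mathcal N(r_1,r_2),u\rangle\,dt=-\int_{t_2}^T\langle\lambda\mathcal Nh+B(u,u),P\rangle\,dt,
$$

which proves (5.5). □

**Theorem 2.** (Pontryagin's maximum principle) Let $(y_*,v_*)$ be any optimal pair satisfying (1.4). Then (5.1) has a solution $(p,q)\in L^\infty(t_1,T;\mathcal H)\cap L^2(t_1,T;\mathcal V)$ such that

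$$
\begin{aligned}
v_{1*}\,p\cdot n&=\max_{\alpha_1\le\mu\le\beta_1}\mu\,p\cdot n&&\text{a.e. on }\Gamma_1\times(t_1,T),\\
v_{2*}(q-r_3)&=\max_{\alpha_2\le\mu\le\beta_2}\mu\,(q-r_3)&&\text{a.e. on }\Gamma_2\times(t_1,T).
\end{aligned}\tag{5.6}
$$

Proof. Let $v\in U_a$, and let $h$ be $v-v_*$ multiplied by the characteristic function of a measurable subset of $\Gamma\times(t_2,T)$. Then $v_*+\lambda h\in U_a$ for $0\le\lambda\le1$. So the expression in large parentheses in (5.5) is nonpositive. Since $v$, the subset and $t_2>t_1$ are arbitrary, (5.6) follows. □

## 6. Bang-bang principle

In this section we also assume (1.5). Put

$$
E=\{\alpha_1<v_{1*}<\beta_1\}\cap\mathcal O,\qquad E_\iota=\{\alpha_1+\iota\le v_{1*}\le\beta_1-\iota\}\cap\mathcal O\quad(\iota>0).
$$

By (5.6) and the condition $p\times n=0$, we have $p=0$ a.e. on $E$. Let $h=(h_1,0)$ in Lemma 5.2 be bounded and vanish outside some $E_\iota$. Then $v_*+\lambda h\in U_a$ for small $|\lambda|$, and (5.5) gives

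$$
\int_{t_2}^T\langle B(Y,Y),P\rangle\,dt\le0 .\tag{6.1}
$$

We shall use (6.1) to show that the first two normal derivatives of $p$ vanish on $E$. We fix $m=100$ and $\gamma=5/9$.

**Lemma 6.1.** For $t_2>t_1$ we have $y_*,P\in L^\infty(t_2,T;\mathcal V)$. Near each point of $\mathcal O$,

$$
y_*,P\in L^\infty_tW^{1,m}_x\cap\mathcal C^\gamma,\qquad p\in H^1_tL^m_x\cap L^2_tW^{2,m}_x,\qquad \nabla p\in\mathcal C^{1/2}.
$$

Proof. The first assertion follows from Lemmas 3.1, 2.2 and (2.2).

Treat the convection and buoyancy terms of (2.3) and (5.1) as forces. If $\nabla y_*,\nabla P\in L^\infty_tL^a_x$ near the point, with $a\ge2$, these forces lie in $L^\infty_tL^{\tilde a}_x$ there, where $1/\tilde a=1/a+1/6$. Lemma 3.3(i) then lowers $1/a$ by any amount less than $1/6$, as long as it stays positive. After finitely many steps we reach $a=m$.

By Lemma 3.2(i), $y_*,P\in C^\lambda_{loc}(\mathcal H)$ for all $\lambda<3/4$. Apply locally, to time differences, the inequality

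$$
\|u\|_\infty\le C\|u\|_2^\theta\|u\|_{W^{1,m}}^{1-\theta},\qquad\theta=\frac{1-N/m}{1+N/2-N/m}>0.39 .
$$

Since $\frac32\theta>\gamma$, we get $y_*,P\in\mathcal C^\gamma$.

Lemma 3.2(i) also gives $y_*,P\in H^{1/4}_{loc}(\mathcal V)$. The field $F$ is bilinear in $(y_*,P)$, so $F\in H^{1/4}_{loc}(L^{3/2})$ by Lemma 2.1. Lemma 3.2(ii), applied to $(p,0)$, yields $p\in H^1_{loc}(H)$.

Choose $\tilde r\in C^2(\overline Q)$ equal to $r_1$ on the boundary near the point. For $\psi\in V$,

$$
\int_{\Gamma_1}r_1\psi\cdot n=(\nabla\tilde r,\psi)+\int_{\Gamma_1}(r_1-\tilde r)\psi\cdot n .
$$

So Lemma 3.3(ii) applies to $p$. □

We call $X_0=(x_0,t_0)\in E$ *good* if it has the following two properties.

- It is a density point of some $E_\iota$ with respect to parabolic cylinders.
- For some ball $D$ containing $x_0$, the time $t_0$ is a Lebesgue point of $K^2$, where $K(t)=1+\|p(t)\|_{W^{2,m}(D\cap\Omega)}+\|p_t(t)\|_{L^m(D\cap\Omega)}$.

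By Lemma 6.1 and a countable covering, almost every point of $E$ is good. At a good point $P(X_0)=0$, by continuity and because $q=0$ on $\Sigma_1$.

We move a good point to $(0,0)$ and rotate so that $n(x_0)=-e_N$. Write $x=(x',x_N)$, $Q_\rho=\{d<\rho\}$ and $Q_\rho^+=Q_\rho\cap\{x_N>0\}$. Let $\Phi_0(x')$ be the graph parametrization of $\Gamma$, and put $\Phi(x)=\Phi_0(x')-x_Nn(\Phi_0(x'))$, so that $D\Phi(0)=\mathrm{Id}$. Fix $\rho_0$ so small that $Q_{2\rho_0}$ lies in this chart and in the neighbourhoods above.

The Piola transform $u^\flat$ of a field $u$ is defined by $u\circ\Phi=(\det D\Phi)^{-1}D\Phi\,u^\flat$. It preserves solenoidality and the vanishing of tangential components on the boundary. Moreover

$$
u\cdot n\,dS=-u_N^\flat\,dx',\qquad (u,\psi)=\int D\Phi^{T}(u\circ\Phi)\cdot\psi^\flat\,dx=\int\mathsf Mu^\flat\cdot\psi^\flat\,dx,\tag{6.2}
$$

where the smooth matrix $\mathsf M$ does not couple normal and tangential components.

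A field on $\mathbb R^N$ is called *symmetric* if its tangential components are odd in $x_N$ and its normal component is even. Symmetric $H^1$ fields are identified with $H^1$ fields on $\{x_N>0\}$ having zero tangential trace. Symmetric $H^{-1}$ fields are identified with the functionals on them. With $\langle X\rangle=(1+|x|^2+t^2)^{1/2}$, we introduce spaces of symmetric fields on $\mathbb R^N\times\mathbb R$:

$$
\mathcal F_M=\{f:\langle X\rangle^Mf\in L^2_tH^{-1}_x\},\qquad \mathcal E_M=\{G:\langle X\rangle^MG\in L^2_tH^1_x\cap H^1_tH^{-1}_x\}.
$$

Put $\langle\mathcal L_0G,\Psi\rangle=\langle G_t,\Psi\rangle+\nu\int_{x_N>0}\nabla G:\nabla\Psi$ and $\delta f(x,t)=f(x+e_1,t)-f(x,t)$. Let $\mathbb P$ be the Leray projection in $\mathbb R^N$, and let $\mathcal K$ be the Fourier multiplier with symbol

$$
\frac{(e^{i\kappa_1}-1)^{20}\,\mathbb P(\kappa)}{i\tau+\nu|\kappa|^2}.
$$

This symbol and its products with $\kappa_i/|\kappa|^2$ are bounded by $C(1+|\tau|+|\kappa|^2)^{-1}$, together with their derivatives up to order $8$. Indeed, near $\kappa=0$ each derivative costs at most $|\kappa|^{-2}$, and $20>2\cdot8+3$. By Plancherel's theorem, the following hold for integers $0\le M\le8$.

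- The operator $\mathcal K:\mathcal F_M\to\mathcal E_M$ is bounded.
- The field $\mathcal Kf$ is the divergence of the antisymmetric tensor $\Delta^{-1}(\partial_l(\mathcal Kf)_i-\partial_i(\mathcal Kf)_l)$, which obeys the same weighted bounds.
- We have $\mathcal L_0\mathcal Kf=\delta^{20}f$ on solenoidal test fields.

For a real function $f(x',t)$ with $\langle X\rangle^8f\in L^2$, let $f^\partial\in\mathcal F_8$ be the functional $\Psi\mapsto\int f\Psi_N(x',0)\,dx'$. Put $G[f]=\delta^{21}\mathcal Kf^\partial$. This is the Stokes flow in the half-space with boundary pressure $\delta^{41}f$.

**Lemma 6.2.** Let $j\in\{1,2\}$ and $0\ne\omega\in\mathbb R^N$ with $\omega_N=0$. There is a real $f\in C_c^\infty$ such that

$$
\mathcal Q(f):=\iint_{x_N>0}x_N^j\,\omega\cdot(\operatorname{rot}G[f]\times G[f])\,dx\,dt>0 .
$$

Proof. The form $\mathcal Q$ is continuous in the weighted $L^2$ norm, so it is enough to find a Schwartz function. We use the unitary Fourier transform in $(x',t)$, with variables $(\kappa,\tau)$, and take $\hat f$ compactly supported in $\{\kappa\ne0,\tau\neq0\}$.

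Put $\phi=\delta^{41}f$, $l=|\kappa|$ and $\mu=(l^2+i\tau/\nu)^{1/2}$ with $\operatorname{Re}\mu>0$. The transformed pressure is $\hat\phi e^{-lx_N}$, and $G=G[f]=(G',G_N)$ is given by

$$
\hat G'=-\frac{\kappa\hat\phi}\tau\big(e^{-lx_N}-e^{-\mu x_N}\big),\qquad \hat G_N=\frac{l\hat\phi}{i\tau}\Big(e^{-lx_N}-\frac l\mu e^{-\mu x_N}\Big).
$$

We have $\operatorname{rot}G\times G=\operatorname{div}(G\otimes G)-\frac12\nabla|G|^2$. Integration by parts and Plancherel's theorem give

$$
\mathcal Q(f)=-j\iint x_N^{j-1}G_N\,\omega\cdot G\,dx\,dt=-j\iint\frac{l\,\omega\cdot\kappa}{\tau^2}\,I_j\,|\hat\phi|^2\,d\kappa\,d\tau,
$$

where

$$
I_j=\operatorname{Im}\Big[-\frac1{(l+\mu)^j}-\frac l{\bar\mu(l+\bar\mu)^j}+\frac l{\bar\mu(\mu+\bar\mu)^j}\Big].
$$

For $\tau=\nu$ and $l\to0$ we have $\mu\to e^{i\pi/4}$, so $I_j\to\sin(j\pi/4)>0$. Choose a small $\kappa^0$ with $\omega\cdot\kappa^0<0$ and $\kappa^0_1\ne0$. The product $(\omega\cdot\kappa)I_j$ is even under $(\kappa,\tau)\mapsto(-\kappa,-\tau)$. Hence any real Schwartz function $f\neq0$ with $\hat f$ supported close to $\pm(\kappa^0,\nu)$ has $\mathcal Q(f)>0$. □

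**Lemma 6.3.** At a good point put $U=p^\flat$ and $U_\varepsilon(x,t)=\varepsilon^{-j}U(\varepsilon x,\varepsilon^2t)$, where $j\in\{1,2\}$. Suppose $U_\varepsilon\to x_N^j\omega$ in $L^6(Q_1^+)$ as $\varepsilon\to0$, with $\omega_N=0$. Then $\omega=0$.

Proof. Suppose $\omega\neq0$, and take $f$ from Lemma 6.2.

*Step 1. The perturbation.* Let $E^\varepsilon=\{(x',t):(\Phi_0(\varepsilon x'),\varepsilon^2t)\in E_\iota\}$, and put

$$
f_\varepsilon(x',t)=f(x',t)\prod_{i=0}^{41}1_{E^\varepsilon}(x'-ie_1,t).
$$

By the density property, $f_\varepsilon\to f$ in $L^2$, with supports in a fixed compact set. By construction $\delta^{41}f_\varepsilon$ vanishes outside $E^\varepsilon$. Hence (6.1) holds for the solution $Y$ of (5.4) with

$$
h_1(\Phi_0(x'),t)=\varepsilon^{-1}(\delta^{41}f_\varepsilon)(x'/\varepsilon,t/\varepsilon^2),\qquad h_2=0 .
$$

Here $t_2>t_1$ is a fixed time preceding the cylinder $Q_{\rho_0}$.

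*Step 2. The rescaled operator.* Let $\psi\in V$. By reflection, a cutoff and Bogovskii's operator, extend $\psi^\flat$ from the half-ball of radius $\rho_0$ to a compactly supported symmetric solenoidal field with $H^1$ norm at most $C\|\psi\|$. Put $\Psi(x)=\psi^\flat(\varepsilon x)$. Taking $a=6$ for $N=3$ and $a=100$ for $N=2$, we have

$$
\|\langle x\rangle^{-2}\Psi\|_{H^1}\le C(\|\nabla\Psi\|_2+\|\Psi\|_a)\le C\varepsilon^{1-N/2-1/50}\|\psi\| .\tag{6.3}
$$

Let $G\in\mathcal E_4$ be solenoidal and supported in $Q_{\rho_0/\varepsilon}$, and define $g$ by $g^\flat(x,t)=G(x/\varepsilon,t/\varepsilon^2)$. A change of variables and Taylor expansion of the coefficients give

$$
\frac d{dt}(g,\psi)+\nu a_1(g,\psi)+b(g,z_*,\psi)+b(z_*,g,\psi)=\varepsilon^{N-2}\langle(\mathcal L_0+\varepsilon\mathcal L_1+\mathcal R_\varepsilon)G,\Psi\rangle .\tag{6.4}
$$

The form $\langle\mathcal L_1G,\Psi\rangle$ is independent of $\varepsilon$. It is a sum of integrals of the types

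$$
x_i\,G_t*\Psi,\qquad x_i\nabla G*\nabla\Psi,\qquad G*\nabla\Psi,\qquad\nabla G*\Psi,
$$

where $*$ denotes a bilinear product with constant coefficients. The last type includes $(\operatorname{rot}G\times z_*(X_0))\cdot\Psi$. The terms with $G_t$ are well defined because $\mathsf M$ preserves zero tangential traces.

Thus $\mathcal L_1:\mathcal E_M\to\mathcal F_{M-1}$ is bounded. The commutator $[\delta,x_1]$ is a translation, so $\mathcal L_1\delta^{21}=\delta^{20}\mathcal L_1'$ for another bounded operator $\mathcal L_1':\mathcal E_M\to\mathcal F_{M-1}$.

The remainder $\mathcal R_\varepsilon$ consists of three kinds of terms.

- (a) The Taylor remainders of the first two terms of (6.4). Their coefficients, and the gradients of these, are $O(\varepsilon^2\langle X\rangle^2)$.
- (b) The rest of $b(g,z_*,\psi)$. Its integrand is $O(\varepsilon^{1+\gamma}\langle X\rangle)(|\nabla G|+|G|)|\Psi|$, since $z_*\in\mathcal C^\gamma$.
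- (c) The term $b(z_*,g,\psi)$. It has the form $G*\Psi$ with a coefficient of norm $O(\varepsilon^{2-N/m})$ in $L^\infty_tL^m_x$.

Therefore

$$
\|\mathcal R_\varepsilon G\|_{\mathcal F_2}\le C\varepsilon^{1+\gamma}\|G\|_{\mathcal E_4}.\tag{6.5}
$$

By (6.3), an error of size $\varepsilon^{1+\gamma}$ in $\mathcal F_2$ inside the bracket of (6.4) corresponds, in the original variables, to an error in $L^2(V^*)$ of size

$$
C\varepsilon^{N-2}\cdot\varepsilon\cdot\varepsilon^{1+\gamma}\cdot\varepsilon^{1-N/2-1/50}=o(\varepsilon^{(N+3)/2}).\tag{6.6}
$$

The factor $\varepsilon$ comes from rescaling time, and we used $\gamma-1/50>1/2$.

*Step 3. An approximate solution.* Put $G^0=G[f_\varepsilon]$ and $G^1=-\mathcal K\mathcal L_1'\mathcal Kf_\varepsilon^\partial$. These fields are bounded in $\mathcal E_7$. On solenoidal test fields,

$$
\mathcal L_0G^0=(\delta^{41}f_\varepsilon)^\partial,\qquad \mathcal L_0G^1=-\mathcal L_1G^0 .
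$$

Write $G^0+\varepsilon G^1=\operatorname{div}\mathsf A$, with $\mathsf A$ the antisymmetric potential described above. Take $\chi\in C_c^\infty(Q_{\rho_0})$, even in $x_N$ and equal to $1$ near the origin, and put $G_\varepsilon=\operatorname{div}(\chi(\varepsilon x,\varepsilon^2t)\mathsf A)$. This field is symmetric and solenoidal. It differs from $G^0+\varepsilon G^1$ only where $\langle X\rangle\ge C^{-1}\varepsilon^{-1}$, so the difference is $O(\varepsilon^2)$ in $\mathcal E_5$. In particular $G_\varepsilon\to G[f]$ in $\mathcal E_5$.

Let $\tilde g$ correspond to $G_\varepsilon$ as in Step 2. By (6.2),

$$
-\int_{\Gamma_1}h_1\psi\cdot n=\varepsilon^{N-2}\langle(\delta^{41}f_\varepsilon)^\partial,\Psi\rangle .
$$

By (6.4)–(6.6), the pair $(\tilde g,0)$ satisfies the velocity equation of (5.4) up to $o(\varepsilon^{(N+3)/2})$ in $L^2(V^*)$. Its error in the temperature equation is $c(\tilde g,w_*,\cdot)$, which is estimated exactly as (c). Lemma 2.2 now gives

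$$
Y=(\tilde g,0)+R,\qquad R=(R_1,R_2),\qquad \|R\|_{L^2(t_2,T;\mathcal V)}=o(\varepsilon^{(N+3)/2}).\tag{6.7}
$$

*Step 4. The second variation.* We have

$$
\langle B(Y,Y),P\rangle=b(\tilde g,\tilde g,p)-b(\tilde g,p,R_1)+b(R_1,\tilde g,p)+c(\tilde g,R_2,q)+\langle B(R,R),P\rangle .
$$

The time integral of the last term is $o(\varepsilon^{N+3})$, by (6.7) and $P\in L^\infty(\mathcal V)$.

On the support of $\tilde g$ we have $|P|\le Cd^\gamma$. Hence $b(\tilde g,p,\cdot)$ is estimated as (b) and obeys (6.6). Also

$$
\big\||P||\tilde g|\big\|_{L^2(Q)}\le C\varepsilon^{\gamma+(N+2)/2}=o(\varepsilon^{(N+3)/2}).
$$

So the three mixed terms contribute $o(\varepsilon^{N+3})$ as well.

It remains to treat the first term. By scaling, the hypothesis gives $U_\varepsilon\to x_N^j\omega$ in every $L^6(Q_\rho^+)$. It also gives $\|U_\varepsilon\|_{L^6(Q^+_\rho)}\le C\rho^{j+(N+2)/6}$ for $1\le\rho\le\rho_0/\varepsilon$. This exponent is less than $3$, so

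$$
\|\langle X\rangle^{-3}(U_\varepsilon-x_N^j\omega)\|_{L^6(Q^+_{\rho_0/\varepsilon})}\to0 .
$$

Moreover

$$
\varepsilon^{-N-1-j}\int b(\tilde g,\tilde g,p)\,dt=\iint\Big[\operatorname{rot}G_\varepsilon\times G_\varepsilon+O(\varepsilon\langle X\rangle)(|\nabla G_\varepsilon|+|G_\varepsilon|)|G_\varepsilon|\Big]\cdot U_\varepsilon .
$$

Since $\mathcal E_0\subset L^3(\mathbb R^{N+1})$, Hölder's inequality with exponents $2,3,6$ shows that the right side tends to $\mathcal Q(f)$. As $j\le2$, we conclude that

$$
\int_{t_2}^T\langle B(Y,Y),P\rangle\,dt=\varepsilon^{N+1+j}\big(\mathcal Q(f)+o(1)\big)>0
$$

for small $\varepsilon$. This contradicts (6.1). □

To use Lemma 6.3 with $j=2$ we need a second order expansion of $p$. It comes from the following pointwise estimate of Calderón–Zygmund type. Mean values are denoted by $\operatorname{avg}$.

**Lemma 6.4.** Let $U$ be solenoidal in $Q_{\rho_0}$ and satisfy $-U_t-\nu\Delta U+\nabla\pi=f$, with $|f|\le d^{1/2}f_0$. Suppose

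$$
\|U(t)\|_{W^{2,m}}+\|U_t(t)\|_m+\|f_0(t)\|_m\le CK(t),\qquad \int_{|t|<\rho^2}K^2\,dt\le C\rho^2\quad(\rho\le\rho_0).
$$

Then there is a constant tensor $\mathsf D$ such that, as $\rho\to0$,

$$
\operatorname{avg}_{Q_\rho}|\nabla^2U-\mathsf D|^2\to0,\qquad \operatorname{avg}_{Q_\rho}|U_t|^2=O(1).
$$

Proof. Normalize $\pi$ to have zero mean, so that $\|\pi(t)\|_{W^{1,m}}\le CK(t)$. Let $\chi\in C_c^\infty(Q_{\rho_0})$ equal $1$ near the origin. Near the origin, the field $\chi U-\mathbb P(\chi U)=\nabla\Delta^{-1}(U\cdot\nabla\chi)$ has continuous second derivatives in $x$, and its time derivative is bounded by $CK(t)$. So it suffices to treat

$$
\mathbb P(\chi U)(t)=\int_t^\infty e^{\nu(t'-t)\Delta}\mathbb P\tilde f(t')\,dt',\qquad \tilde f=\chi f+\pi\nabla\chi-\chi_tU-\nu[\Delta,\chi]U .
$$

The compactly supported force $\tilde f$ satisfies the same hypothesis as $f$. Hence $\operatorname{avg}_{Q_\rho}|\tilde f|^2\le C\rho^{1-2N/m}$, and a dyadic summation gives $d^{-N-2}\tilde f\in L^1$.

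Split $\tilde f$ into its parts inside and outside $Q_{2\rho}$. Let $U^{in}$ and $U^{out}$ be the corresponding integrals. By Plancherel's theorem,

$$
\operatorname{avg}_{Q_\rho}\big(|\nabla^2U^{in}|^2+|U^{in}_t|^2\big)\le C\rho^{1-2N/m}\to0 .
$$

The second derivatives in $x$ of the Oseen kernel are continuous for $t\neq0$ and bounded by $Cd^{-N-2}$ (see [18]). By dominated convergence there is a constant $\mathsf D$ with $\sup_{Q_\rho}|\nabla^2U^{out}-\mathsf D|\to0$.

Finally $U_t^{out}=-\nu\Delta U^{out}-\mathbb P\tilde f^{out}$. On $Q_\rho$,

$$
|\mathbb P\tilde f^{out}|\le C\int_{|x|\ge2\rho}|x|^{-N}|\tilde f(x,t)|\,dx\le CK(t),
$$

because $d=|x|$ in this integral and $|x|^{1/2-N}\in L^{m'}_{loc}$. □

**Theorem 3.** Assume (1.5), and let $(y_*,v_*)$ be any optimal pair satisfying (1.4). Then, in addition to (5.6),

$$
\nabla p=0\quad\text{and}\quad\nabla_\Gamma r_1=0\qquad\text{a.e. on }\{\alpha_1<v_{1*}<\beta_1\}\cap\mathcal O .\tag{6.8}
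$$

Proof. Fix a good point, and put $U=p^\flat$ and $\ell(x)=\nabla U(0)x$. Recall that $U(0)=0$. For $0\le\lambda<1$ we have the following implication, in which both bounds are meant for all small $\rho$:

$$
\operatorname{avg}_{Q_\rho^+}\big(|\nabla^2U|^2+|U_t|^2\big)\le C\rho^{-2\lambda}\ \Longrightarrow\ \|(U-\ell)(\rho x,\rho^2t)\|_{W^{2,1}_2(Q_1^+)}\le C\rho^{2-\lambda}.\tag{6.9}
$$

Indeed, Poincaré's inequality gives the second bound with some affine function $\ell_\rho(x)$ in place of $\ell$. Summing the differences over dyadic scales gives it with $\lim\ell_\rho$. This limit is $\ell$, because $U$ and $\nabla U$ are continuous. We also recall that $W^{2,1}_2(Q_1^+)$ embeds compactly in $L^6(Q_1^+)$.

*First derivatives.* At a good point (6.9) applies with $\lambda=N/m$. So $\varepsilon^{-1}U(\varepsilon x,\varepsilon^2t)\to\ell$ in $W^{2,1}_2(Q_1^+)$. The traces of these fields on $\{x_N=0\}$ vanish outside sets whose measure tends to zero. Hence $\ell=x_N\omega$, and $\operatorname{div}\ell=0$ gives $\omega_N=0$. Lemma 6.3 with $j=1$ gives $\omega=0$. Thus $\nabla p=0$ at every good point, and so a.e. on $E$.

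*Second derivatives.* Lemma 6.1 now gives $|p|+|\nabla p|+|q|\le Cd^{1/2}$ near the good point. Extend $r_1$ to a function $\tilde r$ that is constant along normals. For $\psi\in V$ supported near $x_0$, (5.1) gives

$$
(-p_t-\nu\Delta p+F-\nabla\tilde r,\psi)=0 .
$$

Let $\mathsf a=\nabla_\Gamma r_1(X_0)$, so that $\mathsf a_N=0$, and put $U^\sharp=U+x_N^2\mathsf a/(2\nu)$. By (6.2), the equation $-U^\sharp_t-\nu\Delta U^\sharp=f$ holds on solenoidal test fields with zero tangential trace, where

$$
|f|\le C\big(|x|(|U_t|+|\nabla^2U|)+|\nabla U|+|U|+|F\circ\Phi|+d\big).
$$

By (5.2) and Lemma 6.1, $|f|\le d^{1/2}f_0$ with $\|f_0(t)\|_m\le CK(t)$.

On $\{x_N=0\}$ the tangential part of $U^\sharp$ vanishes. So does $\partial_NU_N^\sharp$, because $U^\sharp$ is solenoidal. The symmetric extension of $U^\sharp$ therefore lies in $W^{2,m}$ and solves the backward Stokes system in all of $Q_{\rho_0}$. Lemma 6.4 applies to it. For $i<N$ the function $\partial_N^2U_i^\sharp$ is odd in $x_N$, so the corresponding entry of $\mathsf D$ is zero. Hence on $Q_\rho^+$ the tensor $\nabla^2U$ tends in the mean to a constant, and

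$$
\partial_N^2U_i\to-\mathsf a_i/\nu\qquad(i<N).\tag{6.10}
$$

By (6.9) with $\lambda=0$, the fields $U_\varepsilon=\varepsilon^{-2}U(\varepsilon x,\varepsilon^2t)$ are bounded in $W^{2,1}_2(Q_1^+)$. Let $U_0$ be any weak limit. It is solenoidal, and $\nabla^2U_0$ is constant. The traces of $U_\varepsilon$ and $\nabla U_\varepsilon$ on $\{x_N=0\}$ are bounded in $L^2$. They vanish outside sets whose measure tends to zero, since $p$ and $\nabla p$ vanish a.e. on $E$. So $U_0$ and $\nabla U_0$ vanish on $\{x_N=0\}$.

Together with (6.10), this forces $U_0=-x_N^2\mathsf a/(2\nu)$. The whole family therefore converges to this field in $L^6(Q_1^+)$. Lemma 6.3 with $j=2$ gives $\mathsf a=0$. □

**Corollary 6.1.** (Bang-bang principle) Let $\alpha_i,\beta_i,r_2$ be bounded. Let $r_1$ be the restriction of a function in $C^2(\Gamma\times[0,T])$, with $\nabla_\Gamma r_1\ne0$ a.e. on $\Sigma_1$.

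(i) If $N=2$, every optimal control satisfies $v_{1*}\in\{\alpha_1,\beta_1\}$ a.e. on $\Sigma_1$.

(ii) If $N=3$, the same holds a.e. on $\Gamma_1\times(t_1,T)$ for every optimal pair satisfying (1.4).

Proof. Apply Theorem 3 with $\mathcal O=\Gamma_1\times(t_1,T)$. For $N=2$ take $t_1=0$, which is allowed by Ladyzhenskaya's inequality. □

**Remark.** The condition on $\nabla_\Gamma r_1$ cannot be omitted. If $r_1$ depends only on $t$ and $r_2=r_3=0$, then $J\equiv0$ by incompressibility, and every admissible control is optimal. On the other hand, the condition holds for every time-independent Morse function on $\Gamma$, and these form an open dense subset of $C^2(\Gamma)$.

Corollary 6.1 does not assert that the switching function $p\cdot n$ is nonzero almost everywhere. It shows that the pressure takes its extreme values even on the zero set of $p\cdot n$, where (5.6) gives no information.
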